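# Gaussian Process Emulators Trained on the Posterior: An Error Floor at Small Noise, and the Design That Minimizes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emulators in Bayesian inverse problems are often trained where the posterior has its mass. We ask how accurate the resulting marginal approximation is when the noise level $\sigma$ is small. For Matérn emulators of the forward map, we show that the error stalls at a floor set by the model evidence, and we compute this floor exactly. Suppose that $d_u$ parameters are identified by $d_y$ observations. If $d_y>d_u$, then $d_u+1$ posterior samples give a consistent approximation. If $d_y=d_u$, the number needed is exponential in $\sigma^{-2}$, even when the posterior is tempered. We then minimize the floor over all designs with $N$ points. It decays like $\exp(-cN^{2\nu/d_u})$, where $\nu$ is the smoothness of the kernel, and we characterize $c$. The optimal design density is a negative power of the data misfit.

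## 1 Introduction

An expensive forward map in a Bayesian inverse problem is commonly replaced by a Gaussian process emulator built from $N$ model runs. Averaging the likelihood over the emulator gives the *marginal approximation* of the posterior [2, 14]. In practice the runs are placed where the posterior has its mass [4, 11].

Helin, Stuart, Teckentrup and Zygalakis [7] support this practice by bounding the Hellinger error in terms of the emulator error in a posterior-weighted norm. For Matérn kernels their estimates give the rate $N^{-\nu/d_u+\varepsilon}$, and they point to a design somewhat wider than the posterior. Later work has derived a power of the target as the design density for kernel quadrature [3], and has proved convergence rates for sequential designs [8, 9]. See [10] for a survey.

These results fix the inverse problem and let $N$ grow. However, a design based on the posterior matters most when the posterior is much narrower than the prior, and the available stability constants degenerate in that regime [5, 12]. We therefore ask:

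> As the noise level tends to zero, how many posterior samples does the emulator need, and is the posterior the right design at all?

We know of no earlier treatment of this question. To isolate it, we assume that exact posterior samples are available. The answer depends on the model evidence $\mathcal Z$. The squared Hellinger error stays at the order $1/(1+\mathcal Z)$ from polynomially many to exponentially many samples. It therefore tends to zero when there are more observations than informed directions in parameter space, and not otherwise. For identifiable problems, a design with polynomial tails lowers this floor faster than any power of $N$, although the kernel has finite smoothness.

The paper is organized as follows. Section 2 sets up the problem and gives bounds for arbitrary designs that are uniform in the noise level. Section 3 contains the main results: the exact floor (Theorem 1), the error with a bounded number of samples (Theorem 2), and the optimal design (Theorem 3). Section 4 gives examples. Proofs are in the appendix.

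## 2 Inverse Problems With Small Noise and Their Approximation

Subsection 2.1 states our assumptions, and subsection 2.2 recalls the marginal approximation. Subsection 2.3 bounds its error from above and below.

### 2.1 The Inverse Problem

Let $U\subset\mathbb R^{d_u}$ be compact and convex with non-empty interior. The prior $\mu_0$ has a continuous positive density $\pi_0$ on $U$. We observe $\mathcal G(u)\in\mathbb R^{d_y}$ with additive $\mathcal N(0,\sigma^2\mathrm I)$ noise. Write $\varphi(z;v)=(2\pi v)^{-d_y/2}e^{-|z|^2/(2v)}$. The likelihood, evidence and posterior are

$$
L(u)=\varphi\big(y-\mathcal G(u);\sigma^2\big),\qquad \mathcal Z=\int_U L\,d\mu_0,\qquad \frac{d\mu^y}{d\mu_0}=\frac{L}{\mathcal Z}.
$$

Thus $\mathcal Z$ is the marginal density of the data, including the factor $(2\pi\sigma^2)^{-d_y/2}$. We write $\pi^y$ for the posterior density and $\Phi=|y-\mathcal G|^2/(2\sigma^2)$ for the misfit.

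Fix noise-free data $y^\dagger\in\mathcal G(U)$, and put

$$
w(u)=|\mathcal G(u)-y^\dagger|,\qquad M=\{u\in U:w(u)=0\},\qquad r(u)=\operatorname{dist}(u,M).
$$

Let $M_t=\{u\in U:r(u)\le t\}$, and let $|M_t|$ be its volume.

**Assumption 1.**

1. For a non-integer $\nu>1$ and $\tau=\nu+d_u/2$, each component $\mathcal G^j$ extends to a function in $H^\tau(\mathbb R^{d_u})$.
2. $M\ne U$, and $w\ge c_0r$ on $U$ for some $c_0>0$.
3. The data $y=y_\sigma$ satisfy $|y-y^\dagger|\le A\sigma$ for some constant $A$.

The second condition is Lipschitz stability of the solution set. It holds, for example, if $M$ lies in the interior of $U$ and the Jacobian of $\mathcal G$ has constant rank near $M$. The third covers $y=y^\dagger+\sigma\xi$ for each realization $\xi$ of the noise.

We call the problem *identifiable* if $M$ is a single interior point $u^\dagger$. The Jacobian at $u^\dagger$ is then injective, so $d_y\ge d_u$.

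Throughout, $\sigma$ is sufficiently small. The constants $c,C>0$, and those implicit in $\asymp$, do not depend on $\sigma$, $y$, $N$ or the training points.

### 2.2 The Marginal Approximation

Let $k$ be a Matérn kernel with smoothness $\nu$, fixed correlation length $\lambda$ and fixed variance. Its reproducing kernel Hilbert space $H$ is $H^\tau(\mathbb R^{d_u})$, with norm

$$
\|f\|_H^2=a_k\int(\lambda^{-2}+|\omega|^2)^\tau|\hat f(\omega)|^2\,d\omega
$$

for a constant $a_k>0$ [17].

For a design $D_N=\{u^1,\dots,u^N\}\subset U$, let $\Pi_N$ be the orthogonal projection onto the span of the functions $k(\cdot,u^i)$. As in [7], the components of $\mathcal G$ are emulated independently with zero prior mean. The predictive mean and variance are

$$
m_N=\Pi_N\mathcal G,\qquad k_N(u)=\|(\mathrm I-\Pi_N)k(\cdot,u)\|_H^2. \tag{1}
$$

With $C_{\mathcal G}^2=\sum_j\|\mathcal G^j\|_H^2$, the Cauchy–Schwarz inequality gives

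$$
|\mathcal G-m_N|\le C_{\mathcal G}\,k_N^{1/2}. \tag{2}
$$

The marginal approximation is defined by

$$
\frac{d\mu^{y,N}_{\rm marginal}}{d\mu_0}\propto L_N,\qquad L_N(u)=\varphi\big(y-m_N(u);\sigma^2+k_N(u)\big).
$$

We study $\mathcal E=d_{\rm Hell}(\mu^y,\mu^{y,N}_{\rm marginal})$, where $d_{\rm Hell}^2(\mu,\mu')=\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

### 2.3 Error Bounds for Arbitrary Designs

**Proposition 1.** *Suppose Assumption 1 holds. Then $\mathcal Z\asymp\sigma^{-d_y}|M_\sigma|$, and the following hold for every design.*

*(i) For $0<\delta<1$, with constants depending on $\delta$,*

$$
\mathcal E^2\le\frac C{\mathcal Z}\int_U\frac{k_N}{\sigma^{d_y+2}}\,e^{-cw^2/\sigma^2}d\mu_0
+\frac C{\mathcal Z}\int_{\{k_N>\sigma^2\}}w^{-d_y}\exp\Big(-\frac{(1-\delta)w^2}{2k_N}\Big)d\mu_0 .
$$

*(ii) For every Borel set $E\subset U$,*

$$
\mathcal E^2\ge c\min\Big\{1,\frac1{\mathcal Z}\int_EL_N\,d\mu_0\Big\}-\mu^y(E).
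$$

*(iii) If $D_N$ misses a fixed ball centred in $U\setminus M$, then $\mathcal E^2\ge c/(1+\mathcal Z)$, with $c$ depending on the ball.*

The first term in (i) is a weighted error of the kind studied in [7]. The second is weighted by the prior, and (iii) shows that it cannot be dropped. The ratio $w/k_N^{1/2}$ in that term is essentially the implausibility measure of history matching [16].

## 3 The Choice of Training Points

Subsections 3.1 and 3.2 treat samples from the posterior, and subsection 3.3 optimizes over all designs. Subsection 3.4 considers the effect of reducing the predictive variance.

### 3.1 The Error Floor for Posterior Designs

A *posterior design* consists of $N$ independent samples from the density $\rho\propto(\pi^y)^\beta$, for a fixed $\beta>0$. This includes the posterior itself and its tempered versions.

As $\sigma\to0$, such a design collapses onto $M$. To describe the limiting emulator, let $H_0$ be the closure in $H$ of the functions that vanish near $M$. Let $\Pi_\infty$ be the orthogonal projection onto $H_0^\perp$, define $m_\infty$ and $k_\infty$ by (1) with $\Pi_\infty$ in place of $\Pi_N$, and set

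$$
\gamma=\int_{U\setminus M}\varphi\big(y^\dagger-m_\infty(u);k_\infty(u)\big)\,\mu_0(du).
$$

If $M=\{u^\dagger\}$, the limiting emulator is conditioned on all derivatives of order less than $\nu$ at $u^\dagger$. Indeed, these derivatives span the distributions in $H^{-\tau}$ supported at that point.

**Theorem 1 (Error floor).** *Suppose Assumption 1 holds, with its third condition relaxed to $|y-y^\dagger|\le A\sigma\sqrt{\log(1/\sigma)}$. Let $t_*=\frac\beta2\max_Uw^2$. Then $0<\gamma<\infty$, and there exists $b>0$ such that the following hold as $\sigma\to0$, for posterior designs with $N=N(\sigma)\ge\sigma^{-b}$.*

*(i) If $\sigma^2\log N\to0$, then, in probability,*

$$
\mathcal E^2=(1+o(1))\left(1-\sqrt{\frac{\mathcal Z}{\mathcal Z+\gamma}}\right).
$$

*(ii) If $\limsup\sigma^2\log N<t_*$, then $\mathcal E^2\asymp1/(1+\mathcal Z)$ with probability tending to one.*

*(iii) If $\liminf\sigma^2\log N>t_*$, then $\mathcal E\le e^{-c/\sigma^2}$ with probability tending to one.*

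The proof shows that the approximation is asymptotically a mixture. The true posterior has weight proportional to $\mathcal Z$. A second component, spread over the unexplored part of $U$, has weight proportional to $\gamma$. Further samples refine the first component and leave the second unchanged.

**Corollary 1.** *Suppose Assumption 1 holds and $|M_\sigma|\asymp\sigma^\varrho$. Consider posterior designs with $\limsup\sigma^2\log N<t_*$. Then, with probability tending to one,*

$$
\mathcal E\ge c\min\{1,\sigma^{(d_y-\varrho)/2}\}.
$$

*This order is attained when $N\ge\sigma^{-b}$.*

In the constant rank case of subsection 2.1, $\varrho$ is the rank of the Jacobian. If this rank is $d_y$, posterior designs are therefore inconsistent until $N$ reaches $\exp((t_*-o(1))/\sigma^2)$. This is the size at which they begin to fill the whole of $U$.

There is no conflict with [7], where $\sigma$ is fixed. However, any bound $\mathbb E[\mathcal E]\le C_\sigma N^{-a}$ for posterior designs, with $a>0$, must have $C_\sigma\ge e^{c/\sigma^2}$.

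### 3.2 A Bounded Number of Samples

For identifiable problems the floor has order $\sigma^{(d_y-d_u)/2}$, and a few samples may suffice to reach it.

**Theorem 2 (Few samples).** *Suppose Assumption 1 holds and the problem is identifiable. Let $q$ be an integer with $1\le q<\nu$. Then posterior designs with $N\ge\binom{d_u+q}{q}$ satisfy*

$$
\mathcal E=O_{\mathbb P}\big(\sigma^{\min\{q,\nu-1\}}+\sigma^{(d_y-d_u)/2}\big),
$$

*uniformly in $N$. For fixed $N\ge1$, we have $\mathcal E\to0$ in probability if and only if $d_y>d_u$ and $N>d_u$.*

For example, take $d_u=2$ and $d_y=10$, the dimensions of a subsurface flow example in [7], and let $\nu>5$. Fifteen posterior samples then give an error of order $\sigma^4$. So do $e^{c/\sigma^2}$ samples, for any $0<c<t_*$.

### 3.3 Optimal Designs

We now ask how far $N$ freely chosen points can lower the floor. The answer involves a covering constant of the kernel. Let

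$$
|f|_*^2=a_k\int|\omega|^{2\tau}|\hat f(\omega)|^2d\omega,\qquad
P_X^*(u)=\sup\{|f(u)|:f\in H,\ |f|_*\le1,\ f|_X=0\},
$$

and define

$$
\kappa=\inf\big\{R^{-d_u}\#X:\ R>0,\ X\subset\mathbb R^{d_u}\text{ finite},\ P_X^*\le1\text{ on }[0,R]^{d_u}\big\}.
$$

The constant $\kappa$ depends only on $k$ and $d_u$, and $0<\kappa<\infty$ by Lemma 1 in the appendix. For an identifiable problem, put

$$
J=\int_Uw(u)^{-d_u/\nu}\,du,\qquad \varepsilon_N=\Big(\frac{\kappa J}{N}\Big)^{\nu/d_u}.
$$

The integral is finite because $\nu>1$.

**Theorem 3 (Optimal design).** *Suppose Assumption 1 holds and the problem is identifiable.*

*(i) For $0<\delta<1$ there exist $C$, $N_0$ and $\sigma_0>0$ such that, for all $N\ge N_0$ and $\sigma\le\sigma_0$, some design with $N$ points satisfies*

$$
\mathcal E^2\le C\sigma^{2\nu-2}N^{-2\nu/d_u}+C\sigma^{d_y-d_u}\exp\Big(-\frac{1-\delta}{2\varepsilon_N^2}\Big).
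$$

*(ii) Let $N\to\infty$ and $\sigma N^{\nu/d_u}\to0$. Then every sequence of designs satisfies*

$$
\liminf\ 2\varepsilon_N^2\log\big(\sigma^{d_u-d_y}\mathcal E^2\big)\ge-1.
$$

*(iii) If the quantity in (ii) converges to $-1$, then the empirical measures of the designs converge weakly to the probability measure with density*

$$
\rho_{\rm opt}(u)=J^{-1}\,|\mathcal G(u)-y^\dagger|^{-d_u/\nu}.
$$

Parts (i) and (ii) match when $d_y-d_u<2\nu-2$ and $N\to\infty$ with $N^{2\nu/d_u}=o(\log(1/\sigma))$. In that regime,

$$
\inf_{D_N}\mathcal E^2=\sigma^{d_y-d_u}\exp\left(-\frac{1+o(1)}2\Big(\frac N{\kappa J}\Big)^{2\nu/d_u}\right).
$$

In particular, let $d_y=d_u$. The smallest number of points that achieves $\mathcal E\le\epsilon$ in the limit $\sigma\to0$ is asymptotic to $\kappa J\,(4\log(1/\epsilon))^{d_u/(2\nu)}$ as $\epsilon\to0$. For the same problem, posterior designs need exponentially many points in $\sigma^{-2}$.

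At fixed $\sigma$, part (i) gives the rate of [7] without the loss of $\varepsilon$, and its leading constant tends to zero with $\sigma$. We do not claim that this algebraic term is optimal.

For noise-free data, $\rho_{\rm opt}\propto\Phi^{-d_u/(2\nu)}$. The optimal design thus decays polynomially in the misfit, whereas the tempered designs suggested by [3, 7] decay exponentially. Like a posterior design, it depends on the unknown problem, and we do not study how to find it sequentially.

Several ideas here have precedents. The need to explore beyond the posterior is widely recognized [8, 10]. Integrals similar to $J$ measure the cost of certifying a global optimum [1]. The proof of Theorem 3 follows the pattern of Zador's theorem in quantization [6], and uses a form of the screening effect [13].

### 3.4 Reducing the Predictive Variance

One might hope to remove the floor by shrinking the variance. Let $\mu^{y,N}_a$ be the approximation obtained by replacing $k_N$ with $ak_N$ in $L_N$. The case $a=0$ is the mean-based approximation.

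**Proposition 2.** *Suppose Assumption 1 holds, the problem is identifiable, $d_y=d_u$, and $\max_{\partial U}|m_\infty|<|y^\dagger|$. For the designs in Theorem 1(i), with probability tending to one,*

$$
\inf_{0\le a\le1}d_{\rm Hell}(\mu^y,\mu^{y,N}_a)\ge c .
$$

The obstruction is topological: the equation $m_N(u)=y$ must have a second solution. The function $m_\infty$ depends only on $k$ and the derivatives of $\mathcal G$ at $u^\dagger$, and it vanishes at infinity. The boundary condition therefore holds whenever $y^\dagger\ne0$ and $U$ contains a sufficiently large ball around $u^\dagger$.

Our lower bounds use the fact that the Matérn predictive variance stays positive away from the design, known as the no-empty-ball property [15]. They do not cover the Gaussian kernel or an estimated correlation length.

## 4 Examples

**Example 1 (One observation of one parameter).** Take $\mathcal G(u)=u$, the test function of [7], with $y^\dagger=1$ and the uniform prior on $[1-R,1+R]$. Let $k(u,u')=(1+|u-u'|)e^{-|u-u'|}$, so that $\nu=3/2$. With $x=u-1$, conditioning on the value and slope at $u=1$ gives

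$$
m_\infty=(1+|x|+x)e^{-|x|},\qquad k_\infty=1-\big((1+|x|)^2+x^2\big)e^{-2|x|}.
$$

As $\sigma\to0$ we have $\mathcal Z\to1/(2R)$, so the true posterior receives the weight $1/(1+2R\gamma)$. As $R\to\infty$, $\gamma\to(2\pi e)^{-1/2}$, and this weight is about $2.07/R$. Proposition 2 applies for $R\ge2$, and the false solution lies at $u\approx2.26$.

**Example 2 (Same posterior, different floor).** With the same prior and kernel, observe the parameter twice, so that $\mathcal G(u)=(u,u)$. Two posterior samples now give an error of order $\sigma^{1/2}$. Replacing the data by the sufficient statistic $(y_1+y_2)/\sqrt2$ leaves the posterior unchanged but makes the approximation inconsistent.

Conversely, in any problem we may append $j$ zero components to $\mathcal G$ and to $y$. This multiplies $L_N$, up to a constant, by $(1+k_N/\sigma^2)^{-j/2}$, and it replaces $d_y$ by $d_y+j$ in Corollary 1. The device costs no model runs. It discounts unexplored regions, so it relies on the design having found every mode.

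**Example 3 (A small model error).** Let the problem be identifiable with $d_y>d_u$. Take

$$
y=y^\dagger+t\sigma\sqrt{\log(1/\sigma)}\,e,
$$

where $e$ is a unit vector orthogonal to the range of the Jacobian at $u^\dagger$. On the set $U_{\rm in}$ in the proof of Theorem 1, which carries almost all posterior mass,

$$
\Phi=\frac{w^2}{2\sigma^2}+\Big(\frac{t^2}2+o(1)\Big)\log\frac1\sigma .
$$

Hence $\mathcal Z=\sigma^{d_u-d_y+t^2/2+o(1)}$. For the designs in Theorem 1(i), $\mathcal E\to0$ if $t^2<2(d_y-d_u)$, and $\mathcal E\to1$ if $t^2>2(d_y-d_u)$.

## Appendix: Proofs of Results

Write $d=d_u$, $p=d_y$ and $P=k_N^{1/2}$, and let $B(u,t)$ denote a closed ball. Convexity gives $|U\cap B(u,t)|\ge ct^d$ for $u\in U$ and $t\le1$.

By the Sobolev embedding theorem, the derivatives of $f\in H$ up to order $\lfloor\nu\rfloor$ are bounded by $C\|f\|_H$. Those of order $\lfloor\nu\rfloor$ are Hölder continuous with exponent $\nu-\lfloor\nu\rfloor$ and constant $C|f|_*$. In particular, $w\asymp r$.

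From (1),

$$
P(u)=\sup\{|f(u)|:\|f\|_H\le1,\ f|_{D_N}=0\}.
$$

So $P\le P^*_{D_N}$, and both decrease when points are added. Also, $P$ is bounded and Lipschitz, uniformly in the design. The function $P^*$ is translation invariant and satisfies

$$
P^*_{hX}(hu)=h^\nu P^*_X(u). \tag{A.1}
$$

Finally, $\sqrt2\,\mathcal E$ is the distance in $L^2(\mu_0)$ between the normalizations of $\sqrt L$ and $\sqrt{L_N}$. We will use the elementary inequality

$$
\Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|\le\frac{2\|f-g\|}{\|f\|}. \tag{A.2}
$$

The first lemma is a version of the standard polynomial reproduction argument [17].

**Lemma 1.**

*(a) We have $P(u)\ge c\min\{1,\operatorname{dist}(u,D_N)\}^\nu$ and $P^*_X(u)\ge c\operatorname{dist}(u,X)^\nu$.*

*(b) Let $0\le q<\nu$ be an integer and $s=\min\{q+1,\nu\}$. Let $\mathcal K$ be a compact set of tuples $(z_i)$ that are unisolvent for polynomials of degree at most $q$. If $D_N$ contains the points $v+hz_i$ for one such tuple, then $P(u)\le C_{\mathcal K}(h+|u-v|)^s$ for all $u$.*

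*(c) There exist $\zeta\in(0,1)$ and $C_1$ with the following property. Let $v\in U$ and $0<h\le\operatorname{diam}U$, and suppose each point of $U\cap B(v,h)$ is within $\zeta h$ of $D_N$. Then $P^*_{D_N}(u)\le C_1(h+|u-v|)^\nu$ for all $u$.*

*(d) For $V\subset U$ and $0<t\le1$, at most $Ct^{-d/\nu}|V+B(0,t^{1/\nu})|$ points of $U$ suffice to make $P^*_{D_N}\le t$ on $V$.*

**Proof.** For (a), use a smooth bump of height one and radius $h$ centred at $u$. Its seminorm is $Ch^{-\nu}$, and for $h\le1$ its norm is at most $Ch^{-\nu}$.

For (b), let $f$ vanish on $D_N$ with $\|f\|_H\le1$. Let $Q$ be the Taylor polynomial of degree $q$ of $z\mapsto f(v+hz)$ at zero. The remainder is at most $C(h|z|)^s$, so $|Q(z_i)|\le Ch^s$. By compactness of $\mathcal K$, the coefficients of $Q$ are at most $Ch^s$. Hence $|f(v+hz)|\le Ch^s(1+|z|)^s$. When $q=\lfloor\nu\rfloor$, the argument uses only $|f|_*\le1$, so it also bounds $P^*_{D_N}$.

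For (c), fix a tuple $(a_i)$ in $U$ that is unisolvent for degree $\lfloor\nu\rfloor$, and put $z_i=(a_i-v)/\operatorname{diam}U$. By convexity, $v+hz_i\in U\cap B(v,h)$. As $v$ ranges over $U$, these tuples form a compact unisolvent family. So do their perturbations by at most $\zeta$, if $\zeta$ is small. Now apply the argument for (b).

For (d), take $h=ct^{1/\nu}$ with $c$ small. Choose a maximal $\zeta h$-separated subset of $U\cap(V+B(0,h))$ and apply (c) with $u=v$. A volume comparison bounds the number of points. ∎

### Proof of Proposition 1

Assumption 1 gives

$$
c\sigma^{-p}e^{-Cr^2/\sigma^2}\le L\le C\sigma^{-p}e^{-cr^2/\sigma^2}.
$$

A maximal $\sigma$-separated subset of $M$ shows that $|M_{T\sigma}|\le CT^d|M_\sigma|$ for $T\ge1$. Summing over shells gives

$$
\mathcal Z\asymp\sigma^{-p}|M_\sigma|,\qquad \mu^y(r\ge T\sigma)\le Ce^{-cT^2}. \tag{A.3}
$$

*Part (i).* By (A.2), $\mathcal E^2\le2\mathcal Z^{-1}\int(\sqrt{L_N}-\sqrt L)^2d\mu_0$. We bound the integrand in two cases.

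Suppose first that $P\le\delta^{-1/2}\sigma$. Put $x=(y-\mathcal G)/\sigma$, $z=(m_N-\mathcal G)/\sigma$ and $t=P/\sigma$. Then

$$
\sigma^{p/2}\sqrt{L_N}=\varphi(x-z;1+t^2)^{1/2},
$$

and $|z|\le C_{\mathcal G}t$ by (2). For bounded $(z,t)$, the gradient of the right-hand side in $(z,t)$ is at most $Ce^{-c|x|^2}$. Since $|x|\ge w/\sigma-A$, the mean value theorem gives

$$
(\sqrt{L_N}-\sqrt L)^2\le C\sigma^{-p-2}P^2e^{-cw^2/\sigma^2}.
$$

Suppose next that $P>\delta^{-1/2}\sigma$. The integrand is at most $L+L_N$, and $L$ obeys the last bound. With $t=w/P$, inequality (2) gives

$$
L_N\le w^{-p}\,t^p\exp\Big(-\frac{(t-A-C_{\mathcal G})_+^2}{2(1+\delta)}\Big)\le Cw^{-p}e^{-(1-\delta)t^2/2},
$$

because $1/(1+\delta)>1-\delta$.

*Part (ii).* Write $\tilde\mu=\mu^{y,N}_{\rm marginal}$. For every Borel set $S$,

$$
\big|\sqrt{\tilde\mu(S)}-\sqrt{\mu^y(S)}\big|\le\sqrt2\,\mathcal E .
$$

We may assume $\mathcal E\le1/4$. By (A.3), there is a fixed $T$ such that $S=M_{T\sigma}$ has $\mu^y(S)\ge3/4$. Then $\tilde\mu(S)\ge1/4$. On $S$ we have $L_N\le\sigma^{-p}\le CL$, so

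$$
\int_UL_N\,d\mu_0\le4\int_SL_N\,d\mu_0\le C\mathcal Z .
$$

Consequently $c\mathcal Z^{-1}\int_EL_N\,d\mu_0\le\tilde\mu(E)\le4\mathcal E^2+2\mu^y(E)$. The only property of $L_N$ used here is $L_N\le\sigma^{-p}$.

*Part (iii).* Let $E$ be the intersection of $U$ with a smaller concentric ball, at positive distance from $M$. Lemma 1(a) gives $P\asymp1$ on $E$, so $L_N\ge c$ there. Apply (ii), using $\mu^y(E)\le Ce^{-c/\sigma^2}$ and $\mathcal Z\le\sigma^{-p}$. ∎

For later use, (2) and Assumption 1 also give

$$
L_N\ge c(\sigma^2+P^2)^{-p/2}\exp\Big(-\tfrac12\big(w/P+A+C_{\mathcal G}\big)^2\Big). \tag{A.4}
$$

### Proof of Theorem 1

Put $\ell=\sqrt{\log(1/\sigma)}$.

*Step 1: location of the design.* On $M_\sigma$ we have $\Phi\le C\ell^2$, and $|M_\sigma|\ge c\sigma^d$. Hence, for some $K$,

$$
ce^{-\beta\Phi}\le\rho\le\sigma^{-K}e^{-\beta\Phi},\qquad \pi^y\le\sigma^{-K}e^{-\Phi}. \tag{A.5}
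$$

Moreover, $\sigma^2\Phi\to w^2/2$ uniformly on $U$. A union bound gives

$$
\mathbb P\big(D_N\cap\{w\ge t\}\ne\emptyset\big)\to0\quad\text{if }\ \limsup\sigma^2\log N<\beta t^2/2. \tag{A.6}
$$

Conversely, suppose $\rho\ge\rho_0$ at all points of $U$ within distance $t\le1$ of a set $V\subset U$. Cover $V$ by $Ct^{-d}$ balls of radius $t/2$ centred in $V$. This gives

$$
\mathbb P\Big(\sup_{u\in V}\operatorname{dist}(u,D_N)>t\Big)\le Ct^{-d}\exp(-cN\rho_0t^d). \tag{A.7}
$$

Since $P$ and $y-\mathcal G$ are bounded, (2) implies

$$
|\log(L_N/L)|\le C\sigma^{-4}P\quad\text{on }U. \tag{A.8}
$$

In case (iii), $N\min_U\rho\ge e^{c_1/\sigma^2}$ for some $c_1>0$. Apply (A.7) with $V=U$ and $t=e^{-c_1/(2d\sigma^2)}$. Lemma 1(c) gives $P\le Ct^\nu$ on $U$, with probability tending to one. Then (A.8) and (A.2) prove (iii).

*Step 2: the inner region.* Let $U_{\rm in}=M_{T\sigma\ell}$ and $U_{\rm out}=U\setminus U_{\rm in}$. By (A.5), we can fix $T\ge1$ so large that

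$$
|y-\mathcal G|\ge c_0r/2\ \text{ on }U_{\rm out},\qquad c_0^2T^2\ge64p,\qquad \mu^y(U_{\rm out})\le\sigma^{2p}.
$$

Put $h=\sigma^{p+\tau+4}$. On $M_{3T\sigma\ell}$, the density $\rho$ is at least a fixed power of $\sigma$. If $b$ is large, (A.7) shows that every point of $M_{2T\sigma\ell}$ is within $\zeta h$ of $D_N$, with probability tending to one. We work on this event.

Apply Lemma 1(c), first with $v=u$ and then with $v$ a point of $M$ nearest to $u$. This gives

$$
P\le Ch\ \text{ on }U_{\rm in},\qquad P\le Cr^\nu\ \text{ on }U_{\rm out}. \tag{A.9}
$$

By (A.8), $L_N/L=1+O(\sigma^p)$ on $U_{\rm in}$.

*Step 3: the outer region.* By (2), $|y-m_N|^2\ge\frac12|y-\mathcal G|^2-C_{\mathcal G}^2P^2$. With $v=\sigma^2+P^2$, we obtain on $U_{\rm out}$

$$
L_N\le Cv^{-p/2}e^{-c_0^2r^2/(16v)}\le Cr^{-p}e^{-c_0^2r^2/(32v)}.
$$

Where $P\le\sigma$, this is at most $C\sigma^{-p+c_0^2T^2/64}\le C$. Where $P>\sigma$, (A.9) bounds it by $Cr^{-p}\exp(-cr^{2-2\nu})$, which is bounded because $\nu>1$. Thus

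$$
L_N\le C\quad\text{on }U_{\rm out}. \tag{A.10}
$$

*Step 4: the mixture formula.* Set $\gamma_N=\int_{U_{\rm out}}L_N\,d\mu_0$. The functions $F=\sqrt L\,\mathbf 1_{U_{\rm in}}$ and $F'=\sqrt{L_N}\,\mathbf 1_{U_{\rm out}}$ are orthogonal in $L^2(\mu_0)$. By Step 2,

$$
\|\sqrt L-F\|\le\sigma^p\|\sqrt L\|,\qquad \|\sqrt{L_N}-F-F'\|\le C\sigma^p\|F+F'\|.
$$

Let $\psi(x)=1-(1+x)^{-1/2}$. Then (A.2) gives

$$
\mathcal E=\psi\big(\gamma_N/\|F\|^2\big)^{1/2}+O(\sigma^p),\qquad \|F\|^2=(1+o(1))\mathcal Z. \tag{A.11}
$$

In cases (i) and (ii), (A.6) shows that the design misses a fixed ball around a maximizer of $w$, with probability tending to one. Lemma 1(a) then gives $L_N\ge c$ on the part of a smaller ball that lies in $U$. Together with (A.10), this yields $\gamma_N\asymp1$.

We have $\psi(x)\asymp x/(1+x)$ and $\mathcal Z\le\sigma^{-p}$. The first term in (A.11) is therefore at least $c\sigma^{p/2}$, and it dominates the remainder. This proves (ii).

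*Step 5: the limiting emulator.* In case (i), (A.6) provides $t_\sigma\to0$ such that $D_N\subset M_{t_\sigma}$ with probability tending to one. Take any sequence of designs satisfying this inclusion and (A.9), with $\sigma\to0$. We claim that $\Pi_N\to\Pi_\infty$ strongly.

If $f$ vanishes near $M$, then $\Pi_Nf=0$ eventually. Hence $\Pi_N\to0$ strongly on $H_0$.

Now let $g\in H_0^\perp$. The functional $\Theta=\langle g,\cdot\rangle_H$ is a distribution in $H^{-\tau}$ supported in $M$. Fix a smooth probability density $\phi$ supported in $U$. Normalize the Fourier transform so that $\hat\phi(0)=1$, and define $\Theta_t$, for $0<t\le1/2$, by

$$
\hat\Theta_t(\omega)=\hat\Theta((1-t)\omega)\,\hat\phi(t\omega).
$$

Then $\Theta_t\to\Theta$ in $H^{-\tau}$ as $t\to0$, and $\|\Theta_t\|_{L^2}\le Ct^{-\tau}$. Take $t=\sigma/\operatorname{diam}U$. By convexity, $\Theta_t$ is supported in $(1-t)M+tU\subset M_\sigma$.

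The function $f_N=(\mathrm I-\Pi_N)g$ satisfies $\|f_N\|_H\le\|g\|_H$ and $|f_N|\le\|g\|_HP$. Therefore

$$
\|f_N\|_H^2=\Theta(f_N)\le C\|\Theta-\Theta_t\|_{H^{-\tau}}+C\sigma^{-\tau}\sup_{M_\sigma}P\longrightarrow0
$$

by (A.9). This proves the claim.

For $u\notin M$, the space $H_0$ contains a bump at $u$, so $k_\infty(u)>0$. It follows that $L_N\mathbf 1_{U_{\rm out}}$ converges pointwise on $U\setminus M$ to the integrand defining $\gamma$. By (A.10) and bounded convergence, $\gamma_N\to\gamma$ and $0<\gamma<\infty$.

Finally, $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi((1+o(1))x)=(1+o(1))\psi(x)$ uniformly in $x>0$. Now (A.11) proves (i). ∎

### Proof of Corollary 1

Proposition 1 gives $\mathcal Z\asymp\sigma^{\varrho-p}$. The lower bound follows from (A.6) and Proposition 1(iii), neither of which requires $N$ to be large. The upper bound is Theorem 1(ii). ∎

### Proof of Theorem 2

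Here $\mathcal Z\asymp\sigma^{d-p}$. The rescaled points $z_i=(u^i-u^\dagger)/\sigma$ are independent, with densities at most $Ce^{-c|z|^2}$.

*Step 1: the upper bound.* The Vandermonde determinant of the first $\binom{d+q}q$ points is a non-zero polynomial, so its zero set has measure zero. With probability as close to one as we wish, uniformly in $\sigma$, these points therefore lie in a fixed compact set of unisolvent tuples. Lemma 1(b) then gives $P\le C(\sigma+r)^s$, where $s=\min\{q+1,\nu\}>1$.

Apply Proposition 1(i). The first term is at most $C\sigma^{2s-2}$. In the second, $P>\sigma$ forces $r>\sigma$. The integrand is thus at most $Cr^{-p}\exp(-cr^{2-2s})\le C$, and the term is at most $C\sigma^{p-d}$. This proves the bound. The choice $q=1$ gives consistency when $p>d$ and $N>d$.

*Step 2: necessity.* If $p=d$, Corollary 1 gives inconsistency. Suppose instead that $N\le d$. Choose a unit vector $e$ orthogonal to all differences $u^i-u^1$, with $e\cdot(u^\dagger-u^1)\ge0$.

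Multiply $u\mapsto e\cdot(u-u^1)$ by a fixed smooth cutoff equal to one on $U$. The product has bounded norm and vanishes on $D_N$. Since $P$ is Lipschitz and $P(u^1)=0$, we get

$$
c|e\cdot(u-u^1)|\le P(u)\le C|u-u^1|\quad\text{on }U.
$$

Fix $T\ge1$ and let $E=B(u^\dagger+2T\sigma e,T\sigma)$, which lies in $U$ for small $\sigma$. On the event $|z_1|\le T$, we have $P\asymp w\asymp T\sigma$ on $E$, with constants independent of $T$. So (A.4) gives $L_N\ge c(T\sigma)^{-p}$ there. By Proposition 1(ii) and (A.3),

$$
\mathcal E^2\ge cT^{d-p}-Ce^{-cT^2}.
$$

For large fixed $T$, this is a positive constant and the event has probability at least $1/2$. ∎

### Proof of Theorem 3

We first count the points needed to achieve a prescribed variance.

**Lemma 2.** *Let $V\subset U\setminus M$ be open in $\mathbb R^d$. Suppose a sequence of designs $D$ satisfies $P\le\varepsilon w$ on $V$, with $\varepsilon\to0$. Then*

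$$
\liminf\ \varepsilon^{d/\nu}\#(D\cap V)\ge\kappa\int_Vw^{-d/\nu}\,du .
$$

**Proof.** By lower Riemann sums, it suffices to prove the following for a closed cube $Q$. If $P\le\varepsilon$ on $Q$ and $X=D\cap\operatorname{int}Q$, then $\liminf\varepsilon^{d/\nu}\#X\ge\kappa|Q|$.

By Lemma 1(a), $X$ becomes dense in $Q$. Lemma 1(c), with $Q$ in place of $U$, gives $\sup_QP^*_X\to0$.

Let $f\in H$ vanish on $X$, with $|f|_*\le1$. All estimates below are uniform in $f$. We have $\|f\|_{L^2(Q)}=o(1)$. For integers $j<\tau$ and any $\delta>0$, the interpolation inequality

$$
\|f\|_{H^j(Q)}\le\delta|f|_{H^\tau(Q)}+C_\delta\|f\|_{L^2(Q)}
$$

then gives $\|f\|_{H^j(Q)}=o(1)$.

Fix a closed cube $Q'\subset\operatorname{int}Q$ and a cutoff $\chi\in C_c^\infty(\operatorname{int}Q)$, with $0\le\chi\le1$ and $\chi=1$ on $Q'$. We show that $|\chi f|_*\le1+o(1)$.

Write $\tau=n+\alpha$ with $n$ an integer and $0\le\alpha<1$. The seminorm $|f|_*$ is a constant multiple of $[\nabla^nf]_\alpha$, where $[\cdot]_0$ is the $L^2$ norm and $[\cdot]_\alpha$ is the Gagliardo seminorm for $\alpha>0$. By the Leibniz rule, $\nabla^n(\chi f)-\chi\nabla^nf$ tends to zero in $L^2$ if $\alpha=0$, and in $H^1$ if $\alpha>0$. This settles the case $\alpha=0$.

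For $\alpha>0$, put $g=\nabla^nf$. On $Q\times Q$ we use

$$
|\chi(x)g(x)-\chi(x')g(x')|\le|g(x)-g(x')|+C|g(x')|\,|x-x'|.
$$

For the remaining pairs we use the positive distance from $\operatorname{supp}\chi$ to the complement of $Q$. Together these give

$$
[\chi g]_\alpha\le[g]_\alpha+C\|g\|_{L^2(Q)}=[g]_\alpha+o(1).
$$

Thus $|\chi f|_*\le1+o(1)$ in both cases.

For every $\delta>0$, we have $\|\chi f\|_H^2\le(1+\delta)|\chi f|_*^2+C_\delta\|\chi f\|_{L^2}^2$. Hence $\|\chi f\|_H\le1+o(1)$. The function $\chi f$ vanishes on all of $D$, so $|f|\le(1+o(1))\varepsilon$ on $Q'$. This means that $P^*_X\le(1+o(1))\varepsilon$ on $Q'$. By (A.1) and the definition of $\kappa$,

$$
\#X\ge(1-o(1))\,\kappa|Q'|\,\varepsilon^{-d/\nu}.
$$

Letting $Q'$ increase to $Q$ proves the lemma. ∎

We now prove the theorem. Fix $0<\delta<1/2$. In Steps 1 and 2 we construct, for all small $\varepsilon$ and $\sigma$, a design with at most $(1+\delta)\kappa J\varepsilon^{-d/\nu}$ points.

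*Step 1: points near $u^\dagger$.* By Lemma 1(c), a bounded number of points in $B(u^\dagger,\sigma)$ ensures

$$
P\le C_1(\sigma+r)^\nu. \tag{A.12}
$$

Let $r_0$ be small, let $\Lambda$ be large, and assume $\sigma\le r_0$. For each radius $R=2^j\sigma\le2r_0$ with $j\ge0$, we require

$$
P\le t_R:=\varepsilon\min\{\Lambda\sigma^{-\nu}R^{2\nu},\ c_0R/2\}\quad\text{on }U\cap B(u^\dagger,R).
$$

If $t_R\ge C_1(2R)^\nu$, this already follows from (A.12). Otherwise Lemma 1(d) achieves it with $CR^dt_R^{-d/\nu}$ further points. The total number added is at most

$$
C\varepsilon^{-d/\nu}\sum_R\Big(\Lambda^{-d/\nu}(\sigma/R)^d+R^{d-d/\nu}\Big)\le C\varepsilon^{-d/\nu}\big(\Lambda^{-d/\nu}+r_0^{d-d/\nu}\big).
$$

Fix $\Lambda$ and $r_0$ so that this step uses at most $\frac\delta3\kappa J\varepsilon^{-d/\nu}$ points, for small $\varepsilon$.

*Step 2: points away from $u^\dagger$.* The set $W=U\cap\{r\ge r_0\}$ is Jordan measurable, and $w$ is continuous and positive on it. Let $Q_i$ be the closed cubes of a fine grid that lie in its interior, and put $w_i=\min_{Q_i}w$.

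Choose a set $X$ and a cube that nearly attain the infimum defining $\kappa$. Scale both by $(\varepsilon w_i)^{1/\nu}$, and cover $Q_i$ by a grid of translates of the scaled cube. For small $\varepsilon$, the corresponding translates of the scaled set lie in $U$. By (A.1), they give $P\le\varepsilon w$ on $Q_i$.

If $X$ is close enough to optimal, the grid is fine enough and $\varepsilon$ is small, these sets contain at most $(1+\frac\delta3)\kappa J\varepsilon^{-d/\nu}$ points in total.

The closure of $W\setminus\bigcup_iQ_i$ has arbitrarily small volume when the grid is fine. Lemma 1(d) therefore gives $P\le\varepsilon c_0r_0\le\varepsilon w$ on this set, using at most $\frac\delta3\kappa J\varepsilon^{-d/\nu}$ further points.

*Step 3: proof of (i).* For small $\varepsilon$, the design satisfies

$$
P\le C\varepsilon\sigma^\nu(1+r/\sigma)^{2\nu}\ \text{ on }U,\qquad P\le\sigma\ \text{ on }\{r\le\sigma\},\qquad P\le\varepsilon w\ \text{ on }\{r>\sigma\}.
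$$

The first term in Proposition 1(i) is therefore at most $C\varepsilon^2\sigma^{2\nu-2}$.

On $\{P>\sigma\}$ we have $w/P\ge1/\varepsilon$, and also $w/P\ge cr^{1-\nu}$ by (A.12). So the second integrand is at most

$$
Ce^{-(1-2\delta)/(2\varepsilon^2)}\,r^{-p}\exp(-c\delta r^{2-2\nu})\le Ce^{-(1-2\delta)/(2\varepsilon^2)}.
$$

Take $\varepsilon=(1+\delta)^{\nu/d}\varepsilon_N$, so that at most $N$ points are used. Adding points preserves all the upper bounds on $P$. Since $\mathcal Z\asymp\sigma^{d-p}$ and $\delta$ is arbitrary, (i) follows.

*Step 4: one point of large variance forces an error.* Assume $N\to\infty$ and $\sigma/\varepsilon_N\to0$. Fix $r_0,\theta>0$. Suppose that, along a subsequence, there are points $u\in U$ with

$$
r(u)\ge r_0,\qquad P(u)\ge\theta\varepsilon_Nw(u). \tag{A.13}
$$

Let $E=U\cap B(u,\varepsilon_N^2)$. Since $P$ and $w$ are uniformly Lipschitz, $w/P\le(1+o(1))/(\theta\varepsilon_N)$ on $E$. Also $\mu_0(E)\ge c\varepsilon_N^{2d}$. So (A.4) gives

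$$
\int_EL_N\,d\mu_0\ge\exp\Big(-\frac{\theta^{-2}+o(1)}{2\varepsilon_N^2}\Big).
$$

By (A.3), $\mathcal Z\mu^y(E)\le Ce^{-c/\sigma^2}$, which is negligible in comparison. Proposition 1(ii) now gives, along the subsequence,

$$
\liminf\ 2\varepsilon_N^2\log(\sigma^{d-p}\mathcal E^2)\ge-\theta^{-2}. \tag{A.14}
$$

*Step 5: proof of (ii) and (iii).* Let $\theta<1$. Choose $r_0$ so that $V=\operatorname{int}U\cap\{r>r_0\}$ satisfies $\int_Vw^{-d/\nu}>\theta^{d/\nu}J$. If no point satisfied (A.13) along some subsequence, Lemma 2 would give

$$
\theta^{d/\nu}\kappa J=\lim(\theta\varepsilon_N)^{d/\nu}N\ge\kappa\int_Vw^{-d/\nu},
$$

a contradiction. So (A.14) holds along the whole sequence for every $\theta<1$, which proves (ii).

Under the hypothesis of (iii), (A.14) fails along every subsequence when $\theta>1$. Thus, for all $\theta>1$ and $r_0>0$, we eventually have $P\le\theta\varepsilon_Nw$ on $U\cap\{r\ge r_0\}$.

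Given an open set $O\subset\mathbb R^d$, apply Lemma 2 to $O\cap\operatorname{int}U\cap\{r>r_0\}$. Letting $\theta\downarrow1$ and $r_0\downarrow0$ gives

$$
\liminf\frac{\#(D_N\cap O)}N\ge\int_{O\cap U}\rho_{\rm opt}(u)\,du .
$$

The portmanteau theorem proves (iii). ∎

### Proof of Proposition 2

Take a sequence of designs as in Step 5 of the proof of Theorem 1. Then $m_N\to m_\infty$ in $H$, and hence uniformly.

The components of $\mathcal G-m_\infty$ belong to $H_0$, so they vanish to first order at $u^\dagger$. Thus $u^\dagger$ is a non-degenerate solution of $m_\infty=y^\dagger$. On a sufficiently small fixed open ball $V$ around $u^\dagger$, the Brouwer degree of $m_N$ at $y$ is therefore $\pm1$ for small $\sigma$.

On $\partial U$ we have $|m_N|<|y|$ for small $\sigma$. The homotopy $tm_N$, $0\le t\le1$, shows that the degree on $\operatorname{int}U$ is zero. Consequently $m_N(u^*)=y$ for some $u^*\in U\setminus V$.

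Given $a\in[0,1]$, put $v=\sigma^2+a$ and $E=U\cap B(u^*,c\sqrt v)$. Choose $c$ small enough that $E$ stays a fixed distance from $u^\dagger$. The design collapses to $u^\dagger$, so Lemma 1(a) gives $\sigma^2+ak_N\asymp v$ on $E$. Since $m_N$ is uniformly Lipschitz, $|y-m_N|\le C\sqrt v$ there. Using $p=d$, we obtain

$$
\int_E\varphi\big(y-m_N;\sigma^2+ak_N\big)\,d\mu_0\ge cv^{-p/2}v^{d/2}=c .
$$

The modified likelihood is at most $\sigma^{-p}$, so Proposition 1(ii) applies to it. As $\mathcal Z\asymp1$ and $\mu^y(E)\to0$ uniformly in $a$, the result follows. ∎
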